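# A Short Proof of the Mean Square Error Properties of the Fourier Integral Estimate of an Integrable Failure Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Singpurwalla and Wong showed that the sinc kernel estimate of an integrable failure rate satisfying Dirichlet's conditions is asymptotically unbiased and consistent at points of continuity, and they found the order of its variance. We prove this theorem, with the exact variance constant, by comparing the estimate with an average of independent terms. The comparison needs only the variance of a binomial distribution. It uses no order statistic densities, martingales or empirical process bounds. The mean square error rates under algebraic or exponential decay of the Fourier transform follow in a few lines. For exponential decay of degree $r<1$, the originally stated rate $\log n/n$ is false and has to be replaced by $(\log n)^{1/r}/n$.

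## 1. Introduction and Summary

Singpurwalla and Wong (1980), hereafter SW, estimate a failure rate $h$ from $n$ lifetimes by using the sinc kernel with a scale parameter $b(n)$. Their main result, Theorem 4.1, concerns an integrable $h$ which satisfies Dirichlet's conditions and is continuous at $x_0$. It says that the estimate of $h(x_0)$ is asymptotically unbiased and consistent, with a variance that tends to zero at the rate $1/(nb(n))$. From it they derive rates for the mean square error (MSE), in analogy with the work of Davis (1975) on densities.

The difficulty lies in the variance, because the terms of the estimate are weighted by ranks and are therefore dependent. Earlier work meets this difficulty in three ways.

- Watson and Leadbetter (1964) compute the variance exactly from the joint densities of the order statistics, and then show that a double integral is negligible. SW rely on this calculation. Tanner and Wong (1983) extend it to censored data.
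- Ramlau-Hansen (1983) writes the error as a stochastic integral with respect to a counting process martingale. This is the shortest earlier route known to us. It requires the compensator, the isometry for stochastic integrals, a correction for an empty risk set, and finally an inverse moment of the binomial distribution. For a recent treatment with counting processes, see Breuil and Kaakaï (2025).
- Diehl and Stute (1988) and Lo, Mack and Wang (1989) approximate kernel estimates of this kind by averages of independent terms, using uniform approximations from empirical process theory.

The idea of approximating by an independent average belongs to the third group, and we borrow it. Our contribution is Lemma 3.1, which bounds the approximation error directly in mean square. We have not seen this inequality elsewhere. Its proof consists of one binomial calculation and the inequality $2|xy|\le x^2+y^2$. Thus, of the four ingredients of the martingale proof, only a version of the last is needed. What remains is the variance of a sample mean, as in density estimation (Parzen, 1962).

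Section 2 fixes the notation, and Section 3 proves the lemma. In Section 4 we prove Theorem 4.1 of SW in full. In Section 5 we derive the MSE rates, for integrable $h$ continuous at $x_0$, when the Fourier transform decreases exponentially or algebraically with degree $p>1$.

Two points in the rate theorems of SW cannot be taken literally. The rate $\log n/n$ in their Theorem 5.4 is false for degree $r<1$, and we prove the corrected rate. Also, their word "optimal" refers to balancing the variance against a bound for the bias, and does not hold as a comparison with all scale parameters. Section 6 gives an example for each point. All references to SW are to the 1980 report.

## 2. Preliminaries: The Estimate

Throughout, $h\ge0$ is integrable and vanishes on the negative axis. The lifetimes $X_1,\dots,X_n$ are independent, with survival function

$$\bar F(u)=P(X_i\ge u)=\exp\Big(-\int_0^u h\Big)$$

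and density $h\bar F$. As SW note, $F=1-\bar F$ is then a subdistribution function. A unit never fails with probability

$$q=\bar F(\infty)=\exp\Big(-\int h\Big)>0,$$

and $\bar F\ge q$ everywhere. Conditions (iv) and (v) of SW's Theorem 4.1 follow from this bound, so we do not list them.

The scale parameter $b=b(n)>0$ satisfies

$$b\to0,\qquad nb\to\infty. \tag{2.1}$$

Let $S(x)=\sin x/(\pi x)$. Recall that $\int S=1$ as an improper integral, and that $\int S^2=1/\pi$. For a fixed point $x_0$, put

$$K(u)=\frac1b\,S\Big(\frac{u-x_0}{b}\Big),\qquad K(\infty)=0 .$$

Let $R_i$ be the number of indices $k$ with $X_k\ge X_i$. Finite lifetimes are almost surely distinct, so $R_i=n-j+1$ when $X_i$ is finite and equals the order statistic $X_{(j)}$. The *Fourier integral estimate* is therefore

$$\tilde h=\sum_{j=1}^n\frac{K(X_{(j)})}{n-j+1}=\sum_{i=1}^n\frac{K(X_i)}{R_i}. \tag{2.2}$$

Apart from elementary probability, we use the Riemann–Lebesgue lemma, the second mean value theorem for integrals, and Fourier inversion. The last is used in this form: if $h$ and $\Phi_h(t)=\int e^{itu}h(u)\,du$ are both integrable, then $h(x)=(2\pi)^{-1}\int e^{-itx}\Phi_h(t)\,dt$ at every continuity point $x$ of $h$.

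## 3. Comparison with an Average of Independent Terms

Replacing $R_i$ in (2.2) by $n\bar F(X_i)$ gives

$$h^*=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=\frac{K(X_i)}{\bar F(X_i)} .$$

The $Y_i$ are bounded, independent and identically distributed. Since the lifetimes have density $h\bar F$,

$$EY_1=\int Kh,\qquad E|Y_1|=\int|K|h,\qquad EY_1^2=\int K^2\,\frac h{\bar F}. \tag{3.1}$$

**Lemma 3.1:** *If $h$ is integrable and $n\ge2$, then*

$$E(\tilde h-h^*)^2\le\frac{3}{nq^2}\Big[(E|Y_1|)^2+\frac1nEY_1^2\Big].$$

*Proof:* Put $D_i=(n\bar F(X_i)-R_i)/R_i$, so that $\tilde h-h^*=n^{-1}\sum_i Y_iD_i$.

Fix $i\ne k$, condition on $X_i$ and $X_k$, and write $s=\bar F(X_i)\ge q$. Among the other $n-2$ lifetimes, the number $B$ which are at least $X_i$ is binomial $(n-2,s)$. We have $R_i=B+2-\varepsilon$, where $\varepsilon$ is the indicator of $X_k<X_i$. In particular $R_i^2\ge(B+1)(B+2)/2$.

Let $B'$ be binomial $(n,s)$. The usual identity for inverse binomial moments (compare Chao and Strawderman, 1972), which is checked by writing out the factorials, reads

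$$\frac{P(B=j)}{(j+1)(j+2)}=\frac{P(B'=j+2)}{n(n-1)s^2},\qquad 0\le j\le n-2 .$$

Hence

$$E[D_i^2\mid X_i,X_k]\le\frac{2E(ns-B'+\varepsilon)^2}{n(n-1)s^2}=\frac{2[ns(1-s)+\varepsilon]}{n(n-1)s^2}\le\frac{n+4}{2n(n-1)q^2}\le\frac3{nq^2}.$$

Averaging over $X_k$ gives the same bound for $E[D_i^2\mid X_i]$. Since $2|D_iD_k|\le D_i^2+D_k^2$, it follows that $E[\,|D_iD_k|\mid X_i,X_k]\le3/(nq^2)$ for all $i$ and $k$, equal or not. Therefore

$$E(\tilde h-h^*)^2\le\frac1{n^2}\sum_{i,k}E|Y_iY_kD_iD_k|\le\frac3{nq^2}\cdot\frac1{n^2}\sum_{i,k}E|Y_iY_k| .$$

The last sum equals $n(n-1)(E|Y_1|)^2+nEY_1^2$. //

## 4. The Mean, the Variance and Consistency

**Theorem 4.1:** *Suppose that $h$ is integrable and continuous at $x_0$, and that (2.1) holds. Then*

$$E\tilde h=\int Kh+o\big((nb)^{-1/2}\big), \tag{4.1}$$

$$nb\operatorname{Var}\tilde h\to\sigma^2:=\frac{h(x_0)}{\pi\bar F(x_0)} . \tag{4.2}$$

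*Suppose also that $h$ is monotone on each side of $x_0$ in some neighborhood of $x_0$, as it is under Dirichlet's conditions. Then $\int Kh\to h(x_0)$, so $\tilde h$ is asymptotically unbiased and converges to $h(x_0)$ in mean square.*

*Proof:* We first estimate the moments in (3.1). Since $|\sin y|\le|y|^{1/3}$,

$$E|Y_1|\le\frac1{\pi b^{1/3}}\int\frac{h(u)}{|u-x_0|^{2/3}}\,du=O(b^{-1/3}).$$

The integral is finite because $h$ is integrable and is bounded near $x_0$.

Next, $\pi bK^2$ is a probability density, and it is at most $b/(\pi(u-x_0)^2)$. The function $\varphi=h/\bar F\le h/q$ is integrable and continuous at $x_0$. For each $\delta>0$, the region $|u-x_0|>\delta$ thus contributes $O(b)$ to $\int\pi bK^2\,|\varphi-\varphi(x_0)|$. The rest is at most the oscillation of $\varphi$ on $|u-x_0|\le\delta$. Hence $bEY_1^2\to\varphi(x_0)/\pi=\sigma^2$.

These two estimates and Lemma 3.1 give

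$$nb\operatorname{Var}h^*=bEY_1^2-b(EY_1)^2\to\sigma^2,\qquad nb\,E(\tilde h-h^*)^2=O\Big(b^{1/3}+\frac1n\Big)\to0 .$$

The means of two random variables differ by at most the root mean square of their difference, and so do their standard deviations. Since $Eh^*=\int Kh$, this proves (4.1) and (4.2).

The last assertion is Dirichlet's classical theorem, whose proof we recall. Take $\delta$ so small that $h$ is monotone on $[x_0-\delta,x_0]$ and on $[x_0,x_0+\delta]$. The integral of $Kh$ over $|u-x_0|>\delta$ tends to $0$ by the Riemann–Lebesgue lemma. The integral of $K$ over $|u-x_0|\le\delta$ tends to $1$. By the second mean value theorem,

$$\Big|\int_{x_0}^{x_0\pm\delta}K(u)\,[h(u)-h(x_0)]\,du\Big|\le M\,|h(x_0\pm\delta)-h(x_0)|,$$

where $M=\sup_{y<z}|\int_y^zS|<\infty$. Letting $n\to\infty$ and then $\delta\to0$ gives $\int Kh\to h(x_0)$. //

This contains Theorem 4.1 of SW. They write (4.1) as $E\tilde h\sim\int Kh$, and this ratio form follows when $h(x_0)>0$. When $h(x_0)=0$ the integral may vanish, so the relation must be read as a statement about the difference, which is also what their proof establishes.

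Although we do not need it, the difference is geometrically small. Given $X_i=u<\infty$, the variable $R_i-1$ is binomial $(n-1,\bar F(u))$, so

$$E[R_i^{-1}\mid X_i=u]=\int_0^1\big(F(u)+t\bar F(u)\big)^{n-1}dt=\frac{1-F^n(u)}{n\bar F(u)} .$$

This yields Watson and Leadbetter's formula $E\tilde h=\int Kh\,(1-F^n)$. The remainder in (4.1) is therefore $O((1-q)^nb^{-1/3})$.

### 4.1 The MSE in terms of the Fourier transform

Let $h$ be integrable and continuous at $x_0$, and put $\beta=\int Kh-h(x_0)$. From (4.1), (4.2) and the inequality $2|\beta|(nb)^{-1/2}\le\beta^2+(nb)^{-1}$, we get

$$\operatorname{MSE}(\tilde h)=\frac{\sigma^2+o(1)}{nb}+(1+o(1))\,\beta^2 . \tag{4.3}$$

Now $K(u)=(2\pi)^{-1}\int_{-1/b}^{1/b}e^{it(u-x_0)}dt$. If $\Phi_h$ is integrable, Fubini's theorem and Fourier inversion give, as in SW,

$$\beta=-\frac1{2\pi}\int_{|t|>1/b}e^{-itx_0}\,\Phi_h(t)\,dt . \tag{4.4}$$

## 5. Rates for the Mean Square Error

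The next two theorems correspond to Theorems 5.4 and 5.7 of SW. Only an upper bound on $|\Phi_h|$ is assumed. By (4.3), it suffices in each case to show that $nb\beta^2$ is bounded.

**Theorem 5.1:** *Let $h$ be integrable and continuous at $x_0$, with $|\Phi_h(t)|\le Ae^{-\rho|t|^r}$ for some $A,\rho,r>0$. Let $b=c\,(\log n/(2\rho))^{-1/r}$, where either $0<c<1$, or $c=1$ and $r\ge\frac12$. Then*

$$\operatorname{MSE}(\tilde h)=O\big((\log n)^{1/r}/n\big),$$

*and this is the exact order if $h(x_0)>0$.*

*Proof:* By l'Hôpital's rule, $\int_T^\infty e^{-\rho t^r}dt\sim T^{1-r}e^{-\rho T^r}/(\rho r)$. So (4.4) gives $\beta^2=O(b^{2r-2}e^{-2\rho/b^r})$. For the stated $b$ we obtain $nb\beta^2=O(b^{2r-1}n^{1-c^{-r}})$, which is bounded. //

**Theorem 5.2:** *Let $h$ be integrable and continuous at $x_0$, with $\Phi_h(t)=O(|t|^{-p})$ as $|t|\to\infty$, for some $p>1$. Let $b$ be of exact order $n^{-1/(2p-1)}$. Then*

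$$\operatorname{MSE}(\tilde h)=O\big(n^{-1+1/(2p-1)}\big),$$

*and this is the exact order if $h(x_0)>0$.*

*Proof:* By (4.4), $\beta=O(b^{p-1})$. Hence $nb\beta^2=O(nb^{2p-1})=O(1)$. //

These choices of $b$ are optimal in the sense of SW: up to a constant factor, they minimize the sum of $1/(nb)$ and the bound for $\beta^2$. In Theorem 5.2, one of these terms increases with $b$, the other decreases, and the chosen $b$ balances them. In Theorem 5.1, if $1/b\ge(\log n/(4\rho))^{1/r}$, then $1/(nb)$ is at least of order $(\log n)^{1/r}/n$. Otherwise the bound for $\beta^2$ is at least of order $n^{-1/2}$ times a fixed power of $\log n$, which is larger still.

## 6. A Comparison of Rates

SW use $n^{-2m/(2m+1)}$ as the benchmark rate for integrable kernels of order $m$. The rate in Theorem 5.1 is faster than this for every $m$. The rate in Theorem 5.2 is faster precisely when $p>m+1$. These are the comparisons made in their Theorems 6.1 and 6.2, which are thus unaffected by the correction below.

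### 6.1 Two examples

(i) *The rate $\log n/n$.* For $r\ge1$, Theorem 5.1 implies the bound $O(\log n/n)$ stated by SW. For $r<1$ that bound fails, as their own first example shows. Let

$$h(u)=(2\pi)^{-1/2}u^{-3/2}e^{-1/(2u)},\qquad u>0 .$$

Here $|\Phi_h(t)|=e^{-|t|^{1/2}}$, so $r=\frac12$, and they prescribe $b=O((\log n)^{-2})$. For every such $b$ satisfying (2.1), and every $x_0>0$, formula (4.2) shows that the variance alone is at least of order $(\log n)^2/n$.

(ii) *The meaning of "optimal".* Let $h(u)=ue^{-u}$ for $u>0$. Then $\Phi_h(t)=(1-it)^{-2}$ and $p=2$, so Theorem 5.2 gives the rate $n^{-2/3}$. At a fixed $x_0>0$, however, one integration by parts in (4.4) gives $\beta=O(b^2)$. By (4.3), the choice $b=n^{-1/5}$ then attains $n^{-4/5}$. So the rate of Theorem 5.2 need not be the best over all $b$ for a particular $h$ and $x_0$.

## 7. Concluding Remarks

Lemma 3.1 holds for any bounded measurable $K$ with $K(\infty)=0$. It succeeds because the leading cost of replacing the ranks is governed by $(\int|K|h)^2$, whereas the variance is governed by $\int K^2h/\bar F$. As the kernel concentrates, the first quantity becomes negligible beside $1/b$, even for the nonintegrable sinc kernel.

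The integrability of $h$, which is a hypothesis of SW, enters the comparison through the bound $\bar F\ge q$. We make no claim for nonintegrable failure rates or for censored data, where the martingale method has a wider scope.
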